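\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.2cm]{geometry}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\overset{p}{\to}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{df}{Definition}[section]
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{excont}{Example 1 (continued)}
\numberwithin{equation}{section}

\title{Bayesian Comparison of Moment Condition Models\\ without the Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chib, Shin and Simoni showed that, among correctly specified moment condition models, the marginal likelihood based on the exponentially tilted empirical likelihood selects the model with the fewest free parameters, provided that every Jacobian has full column rank. We determine how far this rank condition can be relaxed for nested, correctly specified, globally identified models. The moment functions are Lipschitz and square integrable with nonsingular covariance, and the priors have bounded densities that are bounded away from zero near the truth. If the expected moments are real analytic, the smallest model is still selected whenever its own Jacobian has rank deficiency at most two, whatever the ranks of its competitors. At deficiency three any ranking is possible: for every $k$, each ordering of the $2^k$ models that impose a subset of $k$ valid restrictions is the limiting ordering of the marginal likelihoods for some polynomial moment system. We also find the best lower bound, in terms of the ranks, on the exponent of the Bayes factor. For infinitely differentiable moments, parsimony can fail already at deficiency one. Finally, a bounded prior density on the additional parameters secures parsimony for all analytic systems if and only if its mass near zero vanishes faster than every power.
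\end{abstract}

\section{Introduction}

The purpose of this paper is to find out how much identification a Bayesian needs in order to select moment restrictions. A moment condition model asserts that $\EE^P[g(X,\theta)]=0$ for some $\theta$ and leaves the distribution $P$ otherwise free. \citet{Sch05} showed that the exponentially tilted empirical likelihood (ETEL) can serve as its likelihood. \citet*{CSS18}, henceforth CSS, built a theory of model comparison on this foundation. They switch off a doubtful restriction by subtracting a free parameter from it, and they rank the resulting models by marginal likelihood. Their Theorem~3.1 says that, among correctly specified models, the one with the fewest free parameters eventually wins. In particular, valid restrictions are kept.\footnote{Theorem and example numbers for CSS refer to the revised preprint, arXiv:1606.02931.} The theorem requires the Jacobian of every candidate to have full column rank. This is restrictive in moment selection, because switching off a restriction can destroy the rank condition while leaving the parameter identified. It does so in the example that CSS use to illustrate the theorem.

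Identification without the rank condition has been studied by \citet{Sar83}, \citet{RCBR00} and \citet{DR13}, among others. On the Bayesian side, \citet{HP12} and \citet{IS18} study quasi-marginal likelihoods, the latter also under weak and partial identification, and \citet{LJ10} consider selection among moment inequalities. The ETEL theory has been extended to conditional moments, again under a rank condition, by \citet{CSS22}, and to endogeneity testing by \citet{CSS26}. For singular parametric models, \citet{Wat09} shows that a volume exponent replaces the dimension in the penalty of the log marginal likelihood; see also \citet{ZS12}. That theory does not say whether the exponent increases when a model is enlarged. \citet{DP17} take such monotonicity, at generic true distributions, as an assumption. We know of no earlier result that determines which ranks guarantee it.

Our main finding is a sharp threshold. Consider nested, correctly specified, globally identified models whose expected moments are real analytic, under the regularity conditions of Section~\ref{s:asym}. Let $c$ be the dimension of the null space of the Jacobian of the \emph{smallest} model. If $c\le2$, that model is selected, however degenerate its competitors are (Corollary~\ref{c:select}). If $c=3$, the $2^k$ models formed from $k$ valid restrictions can be ranked in any prescribed order, for every $k$ (Theorem~\ref{t:any}). More precisely, suppose that the Jacobian rank increases by $s$ from a smaller model to a larger one. The Bayes factor in favor of the smaller is then at least $n^{\gamma(c,s)/2+o_p(1)}$, where
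\begin{equation}\label{e:gamma}
\gamma(c,s):=\begin{cases}s-c/2,&s\ge1,\\ \min\{0,\,1-c/2\},&s=0,\end{cases}
\end{equation}
and this exponent cannot be raised for any $(c,s)$. Parsimony is guaranteed exactly when $c\le2\max\{s,1\}$ (Theorems~\ref{t:lower} and~\ref{t:sharp}). The counterexamples have bounded data and polynomial moments, and they meet every hypothesis of the theorem of CSS other than the rank condition.

Two further results complete the picture. For infinitely differentiable moments the exact condition becomes $c\le2s$ (Theorem~\ref{t:smooth}). And we characterize the bounded prior densities on the additional parameters that remove the problem for all analytic systems (Theorem~\ref{t:prior}).

The proofs draw on ideas from elsewhere. The passage from marginal likelihoods to volumes is the ETEL analogue of Watanabe's expansion. It uses standard empirical likelihood arguments \citep{Owe90,NS04} and is only a tool here. The number two comes from the stability of singular integrals in two real variables, due to \citet{Kar86} and \citet*{PSS99}, which we quote. \citet{Var76} discovered that such stability fails in three variables, and our cone examples use his mechanism, in which an isolated zero opens into a hypersurface. Our contributions are the exact bound \eqref{e:gamma}, the construction that produces every ranking from only three degenerate directions, and the results on smoothness and priors.

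Section~\ref{s:setting} describes the models and the order of the marginal likelihood. Section~\ref{s:select} contains the selection results. Section~\ref{s:app} exhibits the failure in a Gaussian linear regression, and Section~\ref{s:concl} concludes. The proofs are in the Appendix.

\section{Setting}\label{s:setting}

Let $x_{1:n}=(x_1,\dots,x_n)$ be an i.i.d.\ sample from a fixed distribution $P$, and let $g(x,\theta)\in\R^d$ collect all the moment functions under consideration. Following CSS, a model is written as
\[
\EE^P[g^A(X,\psi)]=0,\qquad g^A(x,\psi):=g(x,\theta)-V,\qquad \psi=(\theta,v)\in\Psi\subset\R^q .
\]
Some components of $V\in\R^d$ are fixed at zero, and the corresponding restrictions are \emph{active}. The others form the free parameter $v$, and the corresponding restrictions are \emph{inactive}. A model may also fix some components of $\theta$ at zero.

Put $F(\psi):=\EE^P[g^A(X,\psi)]$. The model is \emph{correctly specified} if $F$ has a zero in $\Psi$, and \emph{misspecified} otherwise.

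\begin{df}[Rank deficiency]
Suppose that $F$ has a unique zero $\psi_*$ and is differentiable there, with Jacobian $\Gamma:=\partial F(\psi_*)/\partial\psi'$. The rank deficiency of the model is $q-\rank\Gamma$.
\end{df}

The rank condition says that the deficiency is zero.

\begin{example}[Linear regression]
Example~3 of CSS has $y=\alpha+\beta z+e$, with $z\sim\mathcal N(0.5,1)$ and $e\sim\mathcal N(0,1)$ independent, and true value $(\alpha,\beta)=(0,1)$. With $e(\theta):=y-\alpha-\beta z$, the moment functions are $e(\theta)$, $e(\theta)z$, $e(\theta)^3$ and $e(\theta)^2-1$. All four are active in $M_1$. The third is inactive in $M_2$, and the second and third are inactive in $M_3$. Writing $\mu:=\EE^P[e(\theta)]$, the active restrictions of $M_3$ are
\[
\mu=0,\qquad \mu^2+(\beta-1)^2=0 .
\]
They have a unique solution, but the second has zero gradient there. So $M_3$ is globally identified and has deficiency one.
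\end{example}

\subsection{Prior-posterior analysis}

Write $g_i(\psi):=g^A(x_i,\psi)$. When the origin is interior to the convex hull of $g_1(\psi),\dots,g_n(\psi)$, define
\[
p_i^*(\psi):=\frac{e^{\hat\lambda'g_i(\psi)}}{\sum_{j}e^{\hat\lambda'g_j(\psi)}},\qquad
\hat\lambda:=\arg\min_{\lambda\in\R^d}\frac1n\sum_{i}e^{\lambda'g_i(\psi)},\qquad
R_n(\psi):=\prod_{i=1}^n np_i^*(\psi).
\]
These weights satisfy $\sum_ip_i^*g_i=0$. For all other $\psi$, set $R_n(\psi):=0$. The ETEL is $n^{-n}R_n(\psi)$. Under a prior $\pi$, the posterior is proportional to $R_n\,d\pi$ and the marginal likelihood is
\[
m(x_{1:n};M):=n^{-n}\int_\Psi R_n(\psi)\,d\pi(\psi).
\]

\paragraph{Notation.} The norm $\|\cdot\|$ is Euclidean and $\vol$ is Lebesgue measure on the space at hand. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that may depend on the model, and $a\asymp b$ if $a\lesssim b\lesssim a$. Bounds that involve a level $\eps$ or $\eta$ are meant for all sufficiently small levels.

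\subsection{Asymptotic properties: deficient rank}\label{s:asym}

We use the following assumptions.

\begin{assum}\label{a:lip}
The set $\Psi$ is compact. There is a function $G$ with $\EE^P[G(X)^2]<\infty$ such that $\|g^A(x,\psi)\|\le G(x)$ and $\|g^A(x,\psi)-g^A(x,\tilde\psi)\|\le G(x)\|\psi-\tilde\psi\|$ for all $\psi,\tilde\psi\in\Psi$.
\end{assum}

\begin{assum}\label{a:id}
The map $F$ has exactly one zero $\psi_*$ in $\Psi$, this zero is interior, and $\Delta:=\EE^P[g^A(X,\psi_*)g^A(X,\psi_*)']$ is nonsingular.
\end{assum}

\begin{assum}\label{a:prior}
The prior has a bounded Lebesgue density, which is bounded away from zero near $\psi_*$.
\end{assum}

\begin{assum}\label{a:an}
The map $F$ is real analytic near $\psi_*$.
\end{assum}

Assumption~\ref{a:lip} asks for a square integrable Lipschitz constant, where CSS ask for a locally integrable bound on the derivative. On the other hand, we need only two moments, and we do not impose their high-level condition on the log-ETEL away from $\psi_*$. Assumption~\ref{a:an} concerns only the expected moments. It holds, for instance, when $g$ is polynomial in $\theta$.

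The first lemma shows that the ETEL is governed by $\sqrt n\|F\|$, whatever the rank.

\begin{lem}\label{l:etel}
(a) Under Assumption~\ref{a:lip}, $\sup_{\psi\in\Psi}R_n(\psi)e^{\sqrt n\|F(\psi)\|}=O_p(1)$.

(b) Under Assumptions~\ref{a:lip} and~\ref{a:id}, for every fixed $C>0$,
\[
\sup\{|\log R_n(\psi)|:\ \|F(\psi)\|\le Cn^{-1/2}\}=O_p(1).
\]
\end{lem}

Hence, for any prior and with $\eps=n^{-1/2}$,
\begin{equation}\label{e:sandwich}
e^{-O_p(1)}\,\pi(\|F\|\le C\eps)\ \le\ n^nm(x_{1:n};M)\ \le\ O_p(1)\int e^{-\|F\|/\eps}\,d\pi .
\end{equation}
The upper bound needs only Assumption~\ref{a:lip}.

To evaluate these bounds, let $f$ be a vector-valued real analytic map near the origin of $\R^q$, $q\ge1$, with an isolated zero at the origin. Let $S_f(\eps)$ be the volume of $\{\|f\|\le\eps\}$ within a small closed ball that contains no other zero. It is a standard consequence of resolution of singularities (\citealp[Chapter~7]{AGV88}; \citealp[Chapters~4 and~7]{Wat09}) that
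\begin{equation}\label{e:vol}
S_f(\eps)\asymp\eps^{\kappa(f)}\bigl(\log(1/\eps)\bigr)^{j}
\end{equation}
for some number $\kappa(f)>0$ and some integer $j\ge0$. For $q=0$ we put $\kappa(f):=0$.

The \emph{effective dimension} of a model is $\kappa:=\kappa(F(\psi_*+\cdot))$. It is twice Watanabe's learning coefficient for the Gaussian family $\mathcal N(F(\psi),I)$, and it equals $q$ under the rank condition.

\begin{prop}\label{p:ml}
Under Assumptions~\ref{a:lip}--\ref{a:an}, with $j$ as in \eqref{e:vol},
\[
\log m(x_{1:n};M)=-n\log n-\frac{\kappa}{2}\log n+j\log\log n+O_p(1).
\]
\end{prop}

\begin{excont}
In $M_3$, the condition $\|F\|\le\eps$ confines $\beta$ to an interval of length of order $\eps^{1/2}$. It confines $\mu$, and each of the two components of $v$ given $\theta$, to intervals of length of order $\eps$. So $M_3$ has four parameters but effective dimension $7/2$. The effective dimensions of $M_1$ and $M_2$ are $2$ and $3$.
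\end{excont}

\section{Bayesian Model Selection}\label{s:select}

\subsection{Basic idea}

We say that $M_1$ is \emph{nested} in $M_2$ if the parameter of $M_2$ is $\psi^2=(\psi^1,t)$ with $t\in\R^k$, $k\ge1$, if $\Psi^1\times\{0\}\subset\Psi^2$, and if the moment functions of $M_1$ are those of $M_2$ at $t=0$. The vector $t$ may contain components of $v$, of $\theta$, or of both. When both models satisfy Assumption~\ref{a:id}, we have $\psi^2_*=(\psi^1_*,0)$. With subscripts indicating the model, define
\[
c:=q_1-\rank\Gamma_1,\qquad s:=\rank\Gamma_2-\rank\Gamma_1\in\{0,\dots,k\},\qquad
B_{12}:=\frac{m(x_{1:n};M_1)}{m(x_{1:n};M_2)} .
\]
By Proposition~\ref{p:ml}, under Assumptions~\ref{a:lip}--\ref{a:an},
\begin{equation}\label{e:bf}
\frac{2\log B_{12}}{\log n}\pto\kappa_2-\kappa_1 .
\end{equation}
The question is whether adding parameters must raise the effective dimension.

Our counterexamples take a simple form. In a \emph{location design}, $X$ is uniform on $[-1,1]^d$, the moment function is $g(X,\theta)=f(\theta)+X$ for a smooth $f$ with $f(0)=0$, and each parameter ranges over $[-1,1]$. We describe a design by listing the components of $f$. The \emph{maintained} components are active in every model. There are at least $\dim\theta$ of them, and their only common zero is $\theta=0$. The \emph{tested} components may be inactive. In a comparison of two models, they are all active in $M_1$ and all inactive in $M_2$.

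All these models satisfy Assumptions~\ref{a:lip} and~\ref{a:id}, with $\Delta=I/3$. Under a continuous positive prior density they also satisfy every hypothesis of Theorem~3.1 of CSS except the rank condition (see Appendix~\ref{ss:etel}). Unless we say otherwise, the priors are arbitrary subject to Assumption~\ref{a:prior}.

\begin{example}[A cone]\label{x:cone}
Let $\theta=(\xi,u)\in\R^c\times\R$ and $N\ge2$. The maintained components are $\|\xi\|^2-u^2$, $\xi_1^N,\dots,\xi_c^N$ and $u^N$. The tested component is $u$.

Under $M_1$, the condition $\|F\|\le\eps$ forces $|u|\le\eps$ and $\|\xi\|\lesssim\eps^{1/2}$, and $\kappa_1=1+c/2$. Under $M_2$, the parameter can move a distance of order $\eps^{1/N}$ along the cone $\|\xi\|=|u|$. Staying near the cone costs one factor of $\eps$, and matching $v$ to $u$ costs another. This gives $\kappa_2\le2+c/N$, as verified in Appendix~\ref{ss:sharp}. For $c=3$ and $N\ge7$ we have $\kappa_2<\kappa_1$, so the valid restriction is discarded.
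\end{example}

\subsection{Model selection consistency results}

The first theorem says that no analytic system with $s=0$ can do worse than the cone. Recall $\gamma$ from \eqref{e:gamma}.

\begin{thm}[Lower bound]\label{t:lower}
Let $M_1$ be nested in $M_2$, and let both satisfy Assumptions~\ref{a:lip}--\ref{a:an}. Then
\[
\kappa_2-\kappa_1\ge\gamma(c,s),
\]
with strict inequality unless $\Gamma_2$ has full column rank. In particular, if $c\le2\max\{s,1\}$, then $\kappa_2>\kappa_1$ and $B_{12}\pto\infty$ at a polynomial rate.
\end{thm}

When $c\le2$ the conclusion holds for every $s$, so nothing needs to be known about the Jacobian of the larger model.

\begin{cor}\label{c:select}
Let $M_1$ satisfy Assumptions~\ref{a:lip}--\ref{a:an} and have rank deficiency at most two. Suppose that each of $M_2,\dots,M_J$ either satisfies Assumptions~\ref{a:lip}--\ref{a:an} and nests $M_1$, or satisfies Assumption~\ref{a:lip} and is misspecified. Then
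\[
P\Bigl(m(x_{1:n};M_1)>\max_{2\le\ell\le J}m(x_{1:n};M_\ell)\Bigr)\to1 .
\]
\end{cor}

\begin{excont}
The model $M_1$ has deficiency zero and is nested in $M_2$ and $M_3$. On compact parameter sets, Corollary~\ref{c:select} therefore proves the consistency that CSS observe in their simulation.
\end{excont}

\subsection{Model selection inconsistency results}

The bound of Theorem~\ref{t:lower} is the best possible for every pattern of ranks.

\begin{thm}[Sharpness]\label{t:sharp}
Let $c\ge0$, $k\ge1$ and $0\le s\le k$ be integers, and let $\delta>0$. There is a polynomial location design with $k$ tested components and these values of $c$ and $s$ for which
\[
\kappa_2-\kappa_1<\gamma(c,s)+\delta .
\]
In particular, if $c>2\max\{s,1\}$, there is such a design with $B_{12}\pto0$ at a polynomial rate.
\end{thm}

One might still hope that a small deficiency allows only limited departures from parsimony, for instance the loss of a bounded number of restrictions. The next theorem rules this out at the first deficiency not covered by Corollary~\ref{c:select}. In a design with $k$ tested components, let $M_U$ be the model in which those indexed by $U\subseteq\{1,\dots,k\}$ are inactive. The smallest model is $M_\emptyset$.

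\begin{thm}[Every ranking occurs at deficiency three]\label{t:any}
Let $k\ge1$, and let $U_1,\dots,U_{2^k}$ be any enumeration of the subsets of $\{1,\dots,k\}$. There is a polynomial location design with $\theta\in\R^{k+3}$ and $k$ tested components, in which $M_\emptyset$ has rank deficiency three, such that
\[
P\bigl(m(x_{1:n};M_{U_1})>m(x_{1:n};M_{U_2})>\dots>m(x_{1:n};M_{U_{2^k}})\bigr)\to1 .
\]
Each ratio of consecutive terms diverges at a polynomial rate.
\end{thm}

All $2^k$ models are correctly specified and identify the same $\theta$. The construction cuts the cone of Example~\ref{x:cone} by a chain of linear forms raised to geometrically increasing powers. This brings all the models nearly to a tie, which can then be broken separately for each subset. The exponents of the resulting Bayes factors are small, so the theorem concerns what can be guaranteed in the limit and not what would be seen in moderate samples.

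Analyticity matters for exactly two patterns of ranks, namely $s=0$ with $c\in\{1,2\}$.

\begin{thm}[Smooth moments]\label{t:smooth}
(a) Let $M_1$ be nested in $M_2$, let both satisfy Assumptions~\ref{a:lip}--\ref{a:prior}, and let $F_2$ be twice continuously differentiable near $\psi_*^2$. If $c\le2s$, then $B_{12}\pto\infty$.

(b) For every $c\ge1$ there is an infinitely differentiable location design with $k=1$, $s=0$ and this value of $c$ for which $B_{12}\pto0$.
\end{thm}

Together with Theorem~\ref{t:sharp}, this shows that $c\le2s$ is the exact condition in the class of infinitely differentiable moments.

\subsection{Prior specification}

The failures above occur under every prior that satisfies Assumption~\ref{a:prior}. This includes the default Student-$t$ prior of CSS, restricted to $\Psi$. A natural response is to let the prior density of the additional parameters vanish at zero, as in the non-local priors of \citet{JR10}. The last theorem says how fast the prior mass must vanish.

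Fix a bounded probability density $\varpi$ on $[-1,1]$ and put $\Phi(\delta):=\int_{-\delta}^{\delta}\varpi(t)\,dt$. Call a nested pair a \emph{$\varpi$-pair} if the following hold:
\begin{itemize}
\item $M_1$ satisfies Assumptions~\ref{a:lip}--\ref{a:an};
\item $M_2$ satisfies Assumptions~\ref{a:lip}, \ref{a:id} and~\ref{a:an}, with $\Psi^2=\Psi^1\times[-1,1]^k$;
\item the prior of $M_2$ is the product of the prior of $M_1$ and $k$ copies of $\varpi$.
\end{itemize}

\begin{thm}\label{t:prior}
We have $B_{12}\pto\infty$ for every $\varpi$-pair if and only if
\begin{equation}\label{e:flat}
\Phi(\delta)=o(\delta^A)\ \text{ as }\delta\to0,\quad\text{for every }A>0 .
\end{equation}
If \eqref{e:flat} fails, then $B_{12}\pto0$ along a subsequence in Example~\ref{x:cone} with $c=3$ and $N$ large enough.
\end{thm}

Thus the moment priors of \citet{JR10}, whose densities vanish like a power, do not suffice at any order. Their inverse moment priors, truncated to $[-1,1]$, do.

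\section{Application}\label{s:app}

The failure can be seen in a Gaussian regression. Let $y=\alpha_*+z'\beta_*+e$, where $z\sim\mathcal N(0,I_c)$ and $e\sim\mathcal N(0,1)$ are independent, and put $e(\theta):=y-\alpha-z'\beta$. Consider the valid restrictions
\[
\EE^P[e(\theta)]=0,\qquad \EE^P\bigl[(e(\theta)^3-3e(\theta))z\bigr]=0,\qquad \EE^P[e(\theta)^2-1]=0 .
\]
As in model $M_3$ of Example~1, orthogonality of $e(\theta)$ and $z$ is not imposed. Let all the restrictions be active in $M_1$, and let the variance restriction be inactive in $M_2$. Take compact parameter sets with the true values in their interiors, and priors that satisfy Assumption~\ref{a:prior}.

Write $\mu:=\alpha_*-\alpha$ and $b:=\beta_*-\beta$. Then $e(\theta)\sim\mathcal N(\mu,1+\|b\|^2)$. By Gaussian integration by parts, the three expectations are
\[
\mu,\qquad 3(\mu^2+\|b\|^2)\,b,\qquad \mu^2+\|b\|^2 .
\]
Both models are globally identified. Orthogonality of the Hermite polynomials gives $\Delta=\mathrm{diag}(1,6I_c,2)$, so Assumptions~\ref{a:lip}--\ref{a:an} hold. The deficiency of $M_1$ is $c$, and $s=1$. On the parameter sets,
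\[
\|F_1\|\asymp|\mu|+\|b\|^2,\qquad \|F_2\|\asymp|\mu|+\|b\|^3+\bigl|v-\mu^2-\|b\|^2\bigr| .
\]
The sublevel volumes are therefore of exact orders $\eps^{1+c/2}$ and $\eps^{2+c/3}$. Proposition~\ref{p:ml} yields
\[
\log B_{12}=\frac{6-c}{12}\,\log n+O_p(1).
\]
With at most five regressors, the valid variance restriction is kept with probability tending to one. With seven or more, it is discarded with probability tending to one.

Discarding it slows down learning about $\beta$. By Lemma~\ref{l:etel}, the posterior density in model $M_\ell$ is at most $O_p(1)\,n^{\kappa_\ell/2}e^{-\sqrt n\|F_\ell\|}$. Integrate out the parameters other than $b$. Under $M_1$, the posterior density of $h=n^{1/4}b$ is at most $O_p(1)e^{-\|h\|^2/C}$. Under $M_2$, that of $h=n^{1/6}b$ is at most $O_p(1)e^{-\|h\|^3/C}$. These bounds prevent mass from escaping to infinity or collapsing at zero. For $c\ge7$, the selected model thus has posterior error of exact order $n^{-1/6}$, while the rejected one attains $n^{-1/4}$.

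\section{Conclusion}\label{s:concl}

For nested, correctly specified, globally identified models with analytic expected moments, the rank condition of CSS can be replaced by the requirement that the smallest model have deficiency at most two. It cannot be replaced by deficiency at most three, where every ranking can occur. The obstacle comes from integrating over the parameter. By Lemma~\ref{l:etel}, the supremum of $\log R_n$ is $O_p(1)$ in every model that satisfies Assumptions~\ref{a:lip} and~\ref{a:id}. A criterion that subtracts $(q/2)\log n$ from it, in the manner of \citet{And99}, therefore ranks these models by dimension whatever their Jacobians. For the marginal likelihood to prefer the smaller model in all analytic nested pairs, a product prior must satisfy \eqref{e:flat}. All our results are for a fixed $P$. We have not treated uniformity near a rank failure, or comparisons among misspecified models.

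\appendix
\section*{Appendix}

\section{Proofs for Section \ref{s:asym}}

\subsection{Proof of Lemma \ref{l:etel}}\label{ss:etel}

Write $\bar g(\psi):=n^{-1}\sum_ig_i(\psi)$ and $G_i:=G(x_i)$. Under Assumption~\ref{a:lip} the moment functions form a Donsker class \citep[Example~19.7]{vdV98}, and $G$ is square integrable. Hence
\begin{equation}\label{e:basic}
\sup_\psi\sqrt n\|\bar g(\psi)-F(\psi)\|=O_p(1),\qquad \max_iG_i=o_p(\sqrt n),\qquad \frac1n\sum_iG_i^2=O_p(1).
\end{equation}

(a) Fix $\psi$ with $R_n(\psi)>0$, and let $\tau\in\R^d$ satisfy $\max_i|\tau'g_i|\le1/2$. By the inequality of arithmetic and geometric means,
\[
\prod_inp_i^*(1+\tau'g_i)\le\Bigl(\sum_ip_i^*(1+\tau'g_i)\Bigr)^n=1 .
\]
Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, it follows that
\begin{equation}\label{e:amgm}
\log R_n(\psi)\le-n\tau'\bar g+\sum_i(\tau'g_i)^2 .
\end{equation}
The choice $\tau=0$ shows that $R_n\le1$. On the event $\max_iG_i\le\sqrt n/2$ we may take $\tau$ of length $n^{-1/2}$ in the direction of $\bar g$. This gives $\log R_n(\psi)\le-\sqrt n\|\bar g(\psi)\|+n^{-1}\sum_iG_i^2$ for all $\psi$, and (a) follows from \eqref{e:basic}.

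(b) Let $\Psi_n:=\{\|F\|\le Cn^{-1/2}\}$. These sets shrink to $\psi_*$, because $F$ is continuous on a compact set and has a unique zero. Put $\Omega_n(\psi):=n^{-1}\sum_ig_ig_i'$. Then $\Omega_n(\psi_*)\pto\Delta$, and in operator norm
\[
\|\Omega_n(\psi)-\Omega_n(\psi_*)\|\le2\|\psi-\psi_*\|\,n^{-1}\textstyle\sum_iG_i^2 .
\]
So there is $\nu>0$ such that, with probability tending to one, all eigenvalues of $\Omega_n$ are at least $\nu$ throughout $\Psi_n$.

Put $b_n:=1+\sup_{\Psi_n}\sqrt n\|\bar g\|=O_p(1)$ and $\omega_n:=8b_n/(\nu\sqrt n)$. With probability tending to one, $\omega_n\max_iG_i\le1/2$. On these two events fix $\psi\in\Psi_n$ and let $\phi(\lambda):=n^{-1}\sum_ie^{\lambda'g_i}$. We have $e^a\ge1+a+a^2/4$ for $|a|\le1/2$. Therefore, when $\|\lambda\|=\omega_n$,
\[
\phi(\lambda)\ge1-\frac{\omega_nb_n}{\sqrt n}+\frac{\nu\omega_n^2}{4}=1+\frac{\omega_nb_n}{\sqrt n}>\phi(0).
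\]
The convex function $\phi$ thus attains its global minimum at a point $\hat\lambda$ with $\|\hat\lambda\|<\omega_n$. The first-order condition writes the origin as a convex combination of the $g_i$ with positive weights. The $g_i$ span $\R^d$, so the origin is interior to their convex hull. Finally, $\phi(\hat\lambda)\le1$ gives
\[
0\ge\log R_n(\psi)=n\hat\lambda'\bar g-n\log\phi(\hat\lambda)\ge-8b_n^2/\nu ,
\]
which proves (b). \qed

\medskip
In a location design $G$ can be taken constant. The choice $\tau=\bar g/(2G^2)$ in \eqref{e:amgm} then gives $\log R_n\le-n\|\bar g\|^2/(4G^2)$. Hence, outside any neighborhood of $\psi_*$, the function $n^{-1}\log(R_n(\psi)/R_n(\psi_*))$ is uniformly below a negative constant with probability tending to one. This is the high-level identifiability condition of CSS. Their other hypotheses, apart from the rank condition, are immediate.

\subsection{Proof of Proposition \ref{p:ml}}

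Put $\eps:=n^{-1/2}$ and $Q(a):=\pi(\|F\|\le a)$. By Assumptions~\ref{a:id} and~\ref{a:prior} and by \eqref{e:vol}, $Q(a)\asymp a^\kappa(\log(1/a))^j$ for small $a$. Since $Q$ is nondecreasing and bounded, it follows that $Q(\eps y)\lesssim(1+y)^\kappa Q(\eps)$ uniformly in $y>0$. Therefore
\[
\int e^{-\|F\|/\eps}\,d\pi=\int_0^\infty Q(\eps y)e^{-y}\,dy\lesssim Q(\eps).
\]
Now take logarithms in \eqref{e:sandwich}. \qed

\section{Proofs for Section \ref{s:select}}

Besides \eqref{e:vol}, we use two published results.

\medskip\noindent\textbf{{\L}ojasiewicz's inequality} \citep[see][]{BM88}. \emph{If a real analytic map $f$ has an isolated zero at the origin, there is an integer $N$ such that $\|f(y)\|\ge\|y\|^N$ near the origin.}

\medskip\noindent\textbf{Stability in two variables} (\citealp{PSS99}; see also \citealp{Kar86}). \emph{Let $K(y,t)$ be a real analytic function near the origin of $\R^2\times\R^l$, and let $\delta>0$. If $|K(\cdot,0)|^{-\delta}$ is integrable near the origin of $\R^2$, then there are neighborhoods $\mathcal Y\subset\R^2$ and $\mathcal T\subset\R^l$ of the origins such that}
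\[
\sup_{t\in\mathcal T}\int_{\mathcal Y}|K(y,t)|^{-\delta}\,dy<\infty .
\]

We also use the volume of a spherical shell. For $r\ge0$ and $\eta>0$, it is a constant multiple of $(r^2+\eta)^{3/2}-(r^2-\eta)_+^{3/2}$, so
\begin{equation}\label{e:shell}
\eta r\ \lesssim\ \vol\bigl\{\xi\in\R^3:\bigl|\|\xi\|^2-r^2\bigr|\le\eta\bigr\}\ \lesssim\ \eta\,(r+\eta^{1/2}).
\end{equation}

The exponent $\kappa(f)$ is unchanged by an analytic change of coordinates, and by replacing $\|f\|$ with a comparable function such as $\max_i|f_i|$. Three technical lemmas are proved in Appendix~\ref{ss:tech}.

\subsection{Proof of Theorem \ref{t:lower}}

Write $r_\ell:=\rank\Gamma_\ell$. If $\Gamma_2$ has full column rank, so does $\Gamma_1$. Then $c=0$, $s=k$ and $\kappa_2-\kappa_1=k=\gamma(0,k)>0$. Assume from now on that $r_2<q_2$. Lemma~\ref{l:normal}(b) gives $\kappa_1\le r_1+c/2$ and $\kappa_2>r_2$. Hence $\kappa_2-\kappa_1>s-c/2$, which settles the case $s\ge1$.

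Let $s=0$ and $r:=r_1=r_2$. The columns of $\Gamma_1$ are among those of $\Gamma_2$, so the two matrices have the same column space. Choose an invertible matrix $A$ such that the last $d-r$ rows of $A\Gamma_2$ vanish. The first $r$ rows of $A\Gamma_1$ are then linearly independent. Let $w$ consist of the first $r$ components of $AF_2$. Choose $c$ linear functions $\xi$ of $\psi^1-\psi^1_*$ that complete those rows to a basis. By the inverse function theorem, $(w,\xi,t)$ is an analytic coordinate system centered at $\psi_*^2$. In these coordinates $M_1$ is still given by $t=0$, and
\[
AF_2=\bigl(w,H(w,\xi,t)\bigr),
\]
where $H$ and its derivative vanish at the origin.

Put $h(\xi,t):=H(0,\xi,t)$ and $h_0(\xi):=h(\xi,0)$. Both have isolated zeros at the origin, and $\|h_0(\xi)\|\lesssim\|\xi\|^2$. By Lemma~\ref{l:normal}(a),
\[
\kappa_2-\kappa_1=\kappa(h)-\kappa(h_0).
\]
If $c\le2$, Lemma~\ref{l:plane} applied to the subspace $\{t=0\}$ shows that this difference is positive. If $c\ge3$, let $\Pi\subset\R^c$ be the plane that Lemma~\ref{l:avg} provides for $h_0$. Lemma~\ref{l:plane} applied to $\Pi\times\{0\}$ gives
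\[
\kappa(h)>\kappa(h_0|_\Pi)\ge\kappa(h_0)-\frac{c-2}{2}.
\]
In both cases $\kappa_2-\kappa_1>\gamma(c,0)$.

Finally, $\gamma(c,s)\ge0$ exactly when $c\le2\max\{s,1\}$. The last assertion follows from \eqref{e:bf}. \qed

\subsection{Proof of Corollary \ref{c:select}}

Theorem~\ref{t:lower} covers the correctly specified competitors. For a misspecified competitor $M_\ell$, compactness gives $a:=\inf\|F_\ell\|>0$. Then $n^nm(x_{1:n};M_\ell)=O_p(e^{-a\sqrt n})$ by \eqref{e:sandwich}. By Proposition~\ref{p:ml}, this is negligible relative to $n^nm(x_{1:n};M_1)$. \qed

\subsection{Proof of Theorem \ref{t:sharp}}\label{ss:sharp}

If $c=0$ and $s=k$, any design whose maintained components are the coordinates of $\theta$ has $\kappa_2-\kappa_1=k$. In the other cases, let $\theta=(\xi,u)\in\R^c\times\R^{k-s}$ and $N\ge2$. Take as maintained components all the $\xi_i^N$ and all the $u_i^N$. Take as tested components $u_1,\dots,u_{k-s}$ and $s$ copies of $\|\xi\|^2$. Then $\rank\Gamma_1=k-s$ and $\rank\Gamma_2=k$, so $c$ and $s$ have the required values.

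In $M_2$, replace $v$ by the coordinate $w$, defined as the vector of tested components minus $v$. Lemma~\ref{l:normal}(a) gives $\kappa_2=k+\kappa(a)$, where $a$ is the vector of maintained components. Here $\kappa(a)=(c+k-s)/N$.

If $s\ge1$, then $\|F_1\|\asymp\|u\|+\|\xi\|^2$ and $\kappa_1=k-s+c/2$. Hence $\kappa_2-\kappa_1=s-c/2+(c+k-s)/N$, which tends to $\gamma(c,s)$ as $N\to\infty$.

If $s=0$ and $c\le2$, then $\kappa_1=k+c/N$. Hence $\kappa_2-\kappa_1=k/N$, which tends to $0=\gamma(c,0)$.

If $s=0$ and $c\ge3$, add $\|\xi\|^2-u_1^2$ to the maintained components. The ranks do not change. Now $\|F_1\|\asymp\|u\|+\|\xi\|^2$, so $\kappa_1=k+c/2$. With $\omega:=\eps^{1/N}$, every maintained component is at most $\eps$ in absolute value on the set
\[
\|\xi\|\le\omega/2,\qquad\bigl|u_1-\|\xi\|\bigr|\le\eps,\qquad|u_i|\le\omega\quad(2\le i\le k).
\]
This set has volume of order $\eps\,\omega^{c+k-1}$. Thus $\kappa(a)\le1+(c+k-1)/N$ and
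\[
\kappa_2-\kappa_1\le1-\frac c2+\frac{c+k-1}{N},
\]
which tends to $\gamma(c,0)$. The last assertion follows from \eqref{e:bf}. \qed

\subsection{Proof of Theorem \ref{t:any}}

For $u\in\R^k$ and $1\le i\le k$, put $\ell_i(u):=\sum_{b=1}^kb^{\,i-1}u_b$. Let $\R^U$ be the subspace of vectors supported in $U$. Vandermonde matrices with distinct nodes are invertible, so
\begin{equation}\label{e:vdm}
(\ell_1,\dots,\ell_{|U|})\ \text{ is a linear coordinate system on }\R^U\text{ for every }U\ne\emptyset .
\end{equation}

\emph{Step 1: the exponents.} Choose real numbers $\sigma(U_1)<\dots<\sigma(U_{2^k})$ with $\sigma(\emptyset)=0$. For $\tau\ge0$, define $\rho_U$ for nonempty $U$, recursively in $|U|$, by
\begin{equation}\label{e:rec}
1+\sum_{i=1}^{|U|-1}\bar\rho_i(U)+2\rho_U=\frac32+\tau\sigma(U),\qquad
\bar\rho_i(U):=\max_{T\subseteq U,\ |T|=i}\rho_T .
\end{equation}
Each $\rho_U$ is continuous in $\tau$, and $\rho_U=2^{-|U|-1}$ at $\tau=0$. Fix $\tau>0$ so small that $0<\rho_U<1/2$ and $\tau|\sigma(U)|<1$ for all nonempty $U$, and that
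\begin{equation}\label{e:slack}
1+\sum_{i=1}^{h-1}\bar\rho_i(W)+(|U|-h+2)\,\bar\rho_h(W)\ \ge\ \frac32+\tau\sigma(U)
\end{equation}
whenever $W\subseteq U$ and $1\le h\le|W|$.

To see that \eqref{e:slack} can be arranged, suppose first that $h=|U|$. Then $W=U$, and \eqref{e:slack} is an equality by \eqref{e:rec}. If $h<|U|$, the left side at $\tau=0$ equals $3/2+(|U|-h)2^{-h-1}>3/2$. So these finitely many inequalities hold for small $\tau$.

\emph{Step 2: the design.} Let $L>k$ be an integer. Put $m_T:=\lceil L/\rho_T\rceil$ for $T\neq\emptyset$, and
\[
\zeta_L:=\max_{T\ne\emptyset}\Bigl(\rho_T-\frac{L-k}{m_T}\Bigr).
\]
Then $\zeta_L\ge0$ and $\zeta_L\to0$ as $L\to\infty$. Let $\theta=(\xi,u)\in\R^3\times\R^k$. The tested components are $u_1,\dots,u_k$. The maintained components are
\[
a_\emptyset:=(\|\xi\|^2-\|u\|^2)^L,\qquad a_T:=\ell_{|T|}(u)^{m_T}\prod_{b\in T}u_b\quad(T\ne\emptyset).
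\]
We list $a_\emptyset$ three times, so that there are $2^k+2\ge k+3$ of them.

Suppose that they all vanish at $(\xi,u)$ and that $u$ has support $W\ne\emptyset$. Taking one $T\subseteq W$ of each size gives $\ell_1(u)=\dots=\ell_{|W|}(u)=0$, contrary to \eqref{e:vdm}. Hence $u=0$, and then $\xi=0$. So the origin is the only common zero. Every $a_T$ vanishes to order at least two there. The Jacobian of $M_\emptyset$ therefore has rank $k$, and its deficiency is three.

In $M_U$, use the linear coordinates $w:=u-V$, $\xi$ and $(u_b)_{b\in U}$. By Lemma~\ref{l:normal}(a), the effective dimension of $M_U$ is $k+\kappa_U$, where $\kappa_U$ is the exponent of the restriction of $(a_T)_T$ to $\R^3\times\R^U$. Directly, $L\kappa_\emptyset=3/2$. We claim that, for $U\neq\emptyset$,
\begin{equation}\label{e:claim}
\frac32+\tau\sigma(U)-(k+1)\zeta_L\ \le\ L\kappa_U\ \le\ \frac32+\tau\sigma(U).
\end{equation}
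For large $L$ this gives $\kappa_{U_1}<\dots<\kappa_{U_{2^k}}$, and the theorem follows from Proposition~\ref{p:ml}.

To prove the claim, fix $U$ with $j:=|U|\ge1$. Let $E(\eta)$ be the set of $(\xi,u)\in\R^3\times\R^U$ near the origin at which $|a_T|\le\eta^L$ for all $T$. Then $L\kappa_U$ is the limit of $\log\vol E(\eta)/\log\eta$ as $\eta\to0$. Note that $|a_\emptyset|\le\eta^L$ says that $\xi$ lies in the shell \eqref{e:shell} with $r=\|u\|$.

\emph{Step 3: a lower bound on the volume.} Consider the $u\in\R^U$ with
\[
|\ell_i(u)|\le\eta^{\bar\rho_i(U)}\quad(i<j),\qquad \tfrac12\eta^{\rho_U}\le\ell_j(u)\le\eta^{\rho_U}.
\]
By \eqref{e:vdm}, they tend to zero with $\eta$, and they fill a volume of order $\eta^{\sum_{i<j}\bar\rho_i(U)+\rho_U}$. If $T\not\subseteq U$, then $a_T=0$. If $\emptyset\ne T\subseteq U$, then $|a_T|\le\eta^{\rho_Tm_T}\le\eta^L$. Also $\|u\|\gtrsim\eta^{\rho_U}$, so by \eqref{e:shell} the admissible $\xi$ fill a volume $\gtrsim\eta^{1+\rho_U}$. By \eqref{e:rec}, $\vol E(\eta)\gtrsim\eta^{3/2+\tau\sigma(U)}$. This is the right inequality in \eqref{e:claim}.

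\emph{Step 4: an upper bound on the volume.} By \eqref{e:shell}, the part of $E(\eta)$ with $\|u\|\le\eta$ has volume $\lesssim\eta^{j+3/2}\le\eta^{3/2+\tau\sigma(U)}$.

For the rest, take a unit vector $u^0\in\R^U$. Let $W$ be its support, and let $h$ be the least index with $\ell_h(u^0)\ne0$. By \eqref{e:vdm}, $h\le|W|$. There is an open cone in $\R^U$ around $u^0$ on which
\[
|\ell_h(u)|\gtrsim\|u\|\qquad\text{and}\qquad|u_b|\gtrsim\|u\|\quad(b\in W).
\]
Finitely many such cones cover $\R^U\setminus\{0\}$, so it suffices to treat one.

Let $(\xi,u)\in E(\eta)$, with $u$ in this cone and $\|u\|>\eta$. For $T\subseteq W$ with $1\le|T|=i\le h$, the bound $|a_T|\le\eta^L$ gives $|\ell_i(u)|^{m_T}\lesssim\eta^{L-k}$. Hence $|\ell_i(u)|\lesssim\eta^{\rho_T-\zeta_L}$. Choosing the best $T$ of each size, we obtain
\[
|\ell_i(u)|\lesssim\eta^{\bar\rho_i(W)-\zeta_L}\quad(i<h),\qquad
\|u\|\lesssim|\ell_h(u)|\lesssim\eta^{\bar\rho_h(W)-\zeta_L}.
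\]
The last bound also controls the $j-h+1$ coordinates $\ell_h,\dots,\ell_j$. Since $\bar\rho_h(W)<1/2$, \eqref{e:shell} shows that for each such $u$ the admissible $\xi$ fill a volume $\lesssim\eta^{1+\bar\rho_h(W)-\zeta_L}$. So this part of $E(\eta)$ has volume at most a constant times $\eta$ raised to the power
\[
1+\sum_{i<h}\bar\rho_i(W)+(j-h+2)\,\bar\rho_h(W)-(j+1)\zeta_L .
\]
By \eqref{e:slack}, this power is at least $3/2+\tau\sigma(U)-(k+1)\zeta_L$. This is the left inequality in \eqref{e:claim}. \qed

\subsection{Proof of Theorem \ref{t:smooth}}

Put $\eps:=n^{-1/2}$ and $r_\ell:=\rank\Gamma_\ell$.

(a) Apply Lemma~\ref{l:normal}(b) to each model. For $M_1$ it gives $\pi_1(\|F_1\|\le\eps)\gtrsim\eps^{r_1+c/2}$. For $M_2$, integrating out $w$ gives
\[
\int e^{-\|F_2\|/\eps}\,d\pi_2\lesssim\eps^{r_2}\int e^{-\|h(y)\|/(C\eps)}\,dy+e^{-1/(C\eps)},
\]
where $y$ ranges over a small ball in $\R^{q_2-r_2}$. If $q_2>r_2$, the integral on the right tends to zero by dominated convergence, because $h$ vanishes only at the origin. Then \eqref{e:sandwich} gives $1/B_{12}=o_p(\eps^{s-c/2})=o_p(1)$. If $q_2=r_2$, then $c=0$, $s=k$ and $1/B_{12}=O_p(\eps^k)$.

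(b) Let $\varphi(a):=e^{-1/a}$ for $a>0$ and $\varphi(a):=0$ otherwise. With $\Lambda:=\log(1/\eps)$, we have $\varphi(a)\le\eps$ exactly when $a\le1/\Lambda$. Let $\theta=(\xi,u)\in\R^c\times\R$. The maintained components are $\varphi(\|\xi\|^2-u^2)$ and $c$ copies of $\varphi(\|\theta\|^6)$. The tested component is $u$. Both Jacobians have rank one, so $s=0$ and $M_1$ has deficiency $c$.

If $\|F_1\|\le\eps$, then $|u|\le\eps$ and $\|\xi\|^2\le\eps^2+1/\Lambda$. Thus $\pi_1(\|F_1\|\le\eps)\lesssim\eps\Lambda^{-c/2}$, and this holds for every small level $\eps$. Splitting the integral at $y=\eps^{-1/2}$, we get
\[
\int e^{-\|F_1\|/\eps}\,d\pi_1=\int_0^\infty\pi_1(\|F_1\|\le\eps y)\,e^{-y}\,dy\lesssim\eps\Lambda^{-c/2}.
\]
On the other hand, every component of $F_2$ is at most $\eps$ in absolute value when $\|\xi\|\le|u|$, $\|\theta\|\le\Lambda^{-1/6}$ and $|v-u|\le\eps$. This set has volume of order $\eps\Lambda^{-(c+1)/6}$. By \eqref{e:sandwich}, $B_{12}=O_p(\Lambda^{-(2c-1)/6})=o_p(1)$. \qed

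\subsection{Proof of Theorem \ref{t:prior}}

Suppose that \eqref{e:flat} holds. By {\L}ojasiewicz's inequality and compactness, there are $N$ and $C$ such that $\|F_2(\psi^1,t)\|\ge\|t\|^N/C$ on $\Psi^2$. Split according to whether $|t_1|\le n^{-1/(4N)}$. This gives
\[
\int e^{-\sqrt n\|F_2\|}\,d\pi_2\le\Phi\bigl(n^{-1/(4N)}\bigr)+e^{-n^{1/4}/C},
\]
which vanishes faster than every power of $n$. By \eqref{e:sandwich} for $M_2$ and Proposition~\ref{p:ml} for $M_1$, we conclude that $B_{12}\pto\infty$.

Now suppose that \eqref{e:flat} fails. Then there are $A\ge1$ and a sequence of values $\delta\to0$ along which $\Phi(\delta)\ge\delta^A$. If $\varpi\le D$, the set
\[
I_\delta:=\{v:\ \delta^A/(4D)\le|v|\le\delta\}
\]
has prior mass at least $\delta^A/2$. Take Example~\ref{x:cone} with $c=3$ and $N>4A$, and consider the sample sizes $n=\lfloor(4\delta)^{-2N}\rfloor$. Then $\eps:=n^{-1/2}$ satisfies $\eps\asymp\delta^N$ and $4\delta\le\eps^{1/N}$. For small $\delta$, every $v\in I_\delta$ has $|v|\ge2\eps$.

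Consider the parameters with
\[
v\in I_\delta,\qquad|u-v|\le\eps,\qquad\bigl|\|\xi\|^2-u^2\bigr|\le\eps .
\]
They satisfy $\delta^A\lesssim|u|\le\eps^{1/N}/2$ and $\|\xi\|\le\eps^{1/N}$. So every component of $F_2$ is at most $\eps$ in absolute value. By \eqref{e:shell}, their prior mass is at least a constant times
\[
\delta^A\cdot\eps\cdot\eps\delta^A\asymp\eps^{2+2A/N}.
\]
In $M_1$ we have $\|F_1\|\asymp|u|+\|\xi\|^2$, so $n^nm(x_{1:n};M_1)=O_p(\eps^{5/2})$. By \eqref{e:sandwich}, $B_{12}=O_p(\eps^{1/2-2A/N})=o_p(1)$ along these sample sizes. \qed

\subsection{Technical lemmas}\label{ss:tech}

\begin{lem}\label{l:normal}
(a) Let $f(w,y)=(w,H(w,y))$ with $w\in\R^r$, where $H$ is Lipschitz near the origin, and put $h(y):=H(0,y)$. Then $\|f(w,y)\|\asymp\|w\|+\|h(y)\|$. If $f$ is analytic with an isolated zero at the origin, then $\kappa(f)=r+\kappa(h)$.

(b) Let $F$ be twice continuously differentiable near an isolated zero $\psi_*\in\R^q$, with Jacobian of rank $r$ there. There are $C^2$ coordinates $(w,y)\in\R^r\times\R^{q-r}$ centered at $\psi_*$ in which
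\[
\|F\|\asymp\|w\|+\|h(y)\|,\qquad\|h(y)\|\lesssim\|y\|^2,
\]
and $h$ vanishes only at the origin. If $F$ is analytic, then $\kappa=q$ when $r=q$, and $r<\kappa\le r+(q-r)/2$ when $r<q$.
\end{lem}

\begin{proof}
(a) The comparison follows from $\|H(w,y)-h(y)\|\lesssim\|w\|$. It implies that $\eps^rS_h(\eps/C)\lesssim S_f(\eps)\lesssim\eps^rS_h(C\eps)$, which gives the exponent.

(b) Choose an invertible matrix $A$ such that the last $d-r$ rows of $A\Gamma$ vanish. Let $w$ consist of the first $r$ components of $AF$, and complete it to a coordinate system with linear functions $y$ of $\psi-\psi_*$. Then $AF=(w,H(w,y))$, where $H$ and its derivative vanish at the origin. Part (a) and Taylor's theorem give the two displayed bounds. If $F$ is analytic, so are the coordinates, and $\kappa=r+\kappa(h)$. When $r<q$ we have $\kappa(h)>0$ by \eqref{e:vol}, and $\kappa(h)\le(q-r)/2$ because $\|h(y)\|\lesssim\|y\|^2$.
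\end{proof}

For holomorphic functions, restriction to a subspace never increases the integrability exponent \citep{DK01}. Example~\ref{x:cone} shows that this is false for real analytic maps and three-dimensional subspaces. The next lemma is a strict version for subspaces of dimension at most two.

\begin{lem}\label{l:plane}
Let $f$ be real analytic with an isolated zero at the origin of $\R^q$. If $\Pi$ is a proper linear subspace of dimension at most two, then $\kappa(f)>\kappa(f|_\Pi)$.
\end{lem}

\begin{proof}
If $\dim\Pi=0$, the claim is that $\kappa(f)>0$, which is part of \eqref{e:vol}. If $\dim\Pi=1$, introduce a new scalar variable $w$, and replace $f$ by $(w,f)$ and $\Pi$ by $\R\times\Pi$. This raises both exponents by one. So we may assume that $\dim\Pi=2$.

Choose linear coordinates $(y,t)\in\R^2\times\R^l$, $l\ge1$, with $\Pi=\{t=0\}$. Let $N$ be an exponent in {\L}ojasiewicz's inequality for $f$, and let $0<\delta<\kappa(f|_\Pi)$. By \eqref{e:vol}, $\|f(\cdot,0)\|^{-\delta}$ is integrable near the origin. Apply the stability theorem to $K=\|f\|^2$ with exponent $\delta/2$. By Markov's inequality,
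\[
\sup_{t\in\mathcal T}\ \vol\{y\in\mathcal Y:\|f(y,t)\|\le\eps\}\lesssim\eps^\delta .
\]
For small $\eps$, the sublevel set of $f$ lies in $\mathcal Y\times\mathcal T$ and in $\{\|t\|\le\eps^{1/N}\}$. Hence $S_f(\eps)\lesssim\eps^{\delta+l/N}$, and $\kappa(f)\ge\delta+l/N$. Since $N$ does not depend on $\delta$, we conclude that $\kappa(f)\ge\kappa(f|_\Pi)+l/N$.
\end{proof}

\begin{lem}\label{l:avg}
Let $h$ be real analytic with an isolated zero at the origin of $\R^c$, $c\ge3$, and suppose that $\|h(\xi)\|\lesssim\|\xi\|^2$. There is a two-dimensional subspace $\Pi$ with $\kappa(h|_\Pi)\ge\kappa(h)-(c-2)/2$.
\end{lem}

\begin{proof}
We may assume that $\delta_0:=\kappa(h)-(c-2)/2$ is positive. Let $\Pi$ be a uniformly distributed random plane through the origin. Let $\mathcal B$ be a small closed ball around the origin in which $h$ has no other zero. A uniform direction in $\Pi$ is uniform on the unit sphere of $\R^c$. So for $0<\delta<\delta_0$, polar coordinates give
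\[
\EE\int_{\Pi\cap\mathcal B}\|h\|^{-\delta}
=C\int_{\mathcal B}\|h(\xi)\|^{-\delta}\|\xi\|^{2-c}\,d\xi
\lesssim\int_{\mathcal B}\|h(\xi)\|^{-\delta-(c-2)/2}\,d\xi<\infty .
\]
The inequality uses $\|\xi\|\gtrsim\|h(\xi)\|^{1/2}$, and finiteness follows from \eqref{e:vol}. Thus $\|h\|^{-\delta}$ is integrable on $\Pi\cap\mathcal B$ almost surely, and Markov's inequality gives $\kappa(h|_\Pi)\ge\delta$ almost surely. Now let $\delta$ increase to $\delta_0$ along a sequence.
\end{proof}

\end{document}
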